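# THE PRICE OF A SHARED QUERY BASIS IN DATA-FREE FINE-TUNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Operator foundation models share one query basis across PDEs, and data-free fine-tuning selects the coefficients by minimizing a residual. Approximation theorems show that a shared basis can represent the solutions. We ask how large it must be before residual minimization finds them. Suppose that $n$ functions represent the solutions of $J$ linear tasks to accuracy $\varepsilon$, and that each residual operator has $\ell$ clusters of singular values. Separate bases of size $\ell n$ give data-free error $O(\varepsilon)$, however far apart the clusters are. We prove that the worst-case size of a shared basis with this guarantee is exactly $n$ times the number of distinct subsequences of the word $(12\cdots J)^{\ell-1}$. For two clusters, this is $2^Jn$. For $J\ge2$ arbitrary operators of condition number $\kappa$, a shared basis of size $kn$ loses a factor $\kappa^{\Theta(\min\{1,J/\log k\})}$ as $\kappa\to\infty$, whereas separate bases lose at most $\kappa^{1/k}$. The exponential cost already occurs for discretized one-dimensional diffusion equations.

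## 1 INTRODUCTION

Many neural PDE solvers write a solution as a combination of learned coordinate features. DeepONet (Lu et al., 2021) fits the coefficients to solution data, while its physics-informed variant (Wang et al., 2021) fits them to the equation. One-shot transfer (Desai et al., 2022) freezes the features and solves a residual least-squares problem for each new equation.

SymOnet (Anonymous, 2027) combines these ideas in a foundation model. Its approximation theorem provides one query basis for a compact family of PDEs, and its fine-tuning procedure keeps the query representation fixed while minimizing a residual. The theorem, however, chooses its coefficients using the true solutions. Fine-tuning chooses them in a residual norm that changes with the task. This raises the question we study: *how many functions must a shared basis contain so that the residual minimizers of all tasks are about as accurate as the best $n$-term basis?*

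For representation, sharing is cheap, because the union of good bases is good. For residual minimization this argument fails. A function added for one task may let another task lower its residual while moving away from its solution. Repairing that task takes further functions, which may in turn disturb others. We determine the exact cost of this process. **There are three main results.**

- **Exact size of a robust shared basis.** For $J$ tasks with $\ell$ scales each, we find the smallest dimension that guarantees accuracy independently of the separation of scales. With one function fewer, the loss is unbounded.
- **Trade-off for arbitrary spectra.** We determine the power of the condition number that is lost at each basis size, up to an absolute factor. Oversampling that is subexponential in $J$ leaves this power at $1-o(1)$.
- **Separation for diffusion equations.** We give $J$ tridiagonal diffusion problems that need $O(J)$ functions each and $2^J$ functions together.

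## 2 RELATED WORK

The closest work concerns shared representations and the stability of projection methods.

**Shared representations.** SymOnet's theorem and the multi-operator rates of Weihs & Schaeffer (2026) address what a shared architecture can approximate. Our lower bounds concern families that $n$ functions already approximate well, so they measure a different cost.

**Stability of projection methods.** The quasi-optimality constant of a given trial space is the norm of an oblique projection (Céa, 1964; Xu & Zikatanov, 2003; Carstensen, 2025). Here that theory gives a loss of at most the condition number. Reduced basis methods gain stability by adding supremizers (Rozza & Veroy, 2007) or by designing test spaces (Dahmen et al., 2014). We keep the loss functions fixed and optimize over all trial spaces.

The nearest result we know is due to Cohen et al. (2023). They construct contrast-robust Galerkin spaces for diffusion on a fixed partition, and show that such spaces must contain functions that are constant on certain subdomains. Our Lemma A.2 is a quantitative relative of that observation and of locking (Babuška & Suri, 1992). The new points are that these requirements propagate from task to task and that their total cost can be computed exactly.

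Two recent papers also treat several norms at once. Bhattacharjee (2026) studies $2^m-1$ kernel conditions for subspace correction with $m$ penalties. Rab (2026) bounds a single projection onto a fixed subspace in several Hilbert norms. We allow the subspace to grow, and each task has its own projection.

## 3 METHODOLOGY

### 3.1 Problem Setup and Overview

Let $H$ be a finite-dimensional real Euclidean space of discretized solutions, with error norm $|\cdot|$, such as a discrete $L^2$ norm. No constant below depends on $\dim H$.

A *task* is an injective linear map $L$ from $H$ to a Euclidean space. It stacks the weighted equation, initial-condition, and boundary-condition operators. If $u$ is the solution, then $f=Lu$ is the problem specification, and a prediction $v$ has loss $|Lv-f|^2$.

A query basis spans a subspace $V\subseteq H$. With an unrestricted coefficient network, exact data-free fine-tuning returns

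$$P_V^Lu=\operatorname*{argmin}_{v\in V}|L(v-u)|.$$

Thus $P_V^L$ is the orthogonal projection onto $V$ for the inner product $\langle L\cdot,L\cdot\rangle$. For a compact solution set $K\subset H$ and tasks $L_1,\dots,L_J$, we compare the Kolmogorov width with a *data-free width*:

$$d_n(K)=\inf_{\dim V\le n}\ \sup_{u\in K}\operatorname{dist}(u,V),\qquad 
\rho_m(K)=\inf_{\dim V\le m}\ \max_j\ \sup_{u\in K}|u-P_V^{L_j}u|.$$

If the tasks have different solution sets, our upper bounds apply to their union.

Since $I-P_V^L$ vanishes on $V$,

$$|u-P_V^Lu|\le\|I-P_V^L\|\operatorname{dist}(u,V).\tag{1}$$

This operator is a contraction for $|L\cdot|$, so its norm is at most the condition number of $L$. If all condition numbers are at most $\kappa$, we obtain Céa's bound $\rho_n\le\kappa d_n$.

### 3.2 Separate Bases

A task has *$\ell$ scales of width $b$* if its singular values split into at most $\ell$ consecutive groups, in each of which the ratio of largest to smallest is at most $b$. A heavily weighted, well-conditioned constraint gives an example with two scales. Every task of condition number at most $\kappa$ has $\ell$ scales of width $\kappa^{1/\ell}$.

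A single task is handled by spectral splitting, as in the classical Weyl–von Neumann argument. Let $V_0$ attain $d_n(K)$, and let $\Pi_a$ be the spectral projections of $L^*L$ for the groups. Set $V=\bigoplus_a\Pi_aV_0\supseteq V_0$. The spectral blocks are orthogonal in both inner products, so $I-P_V^L$ is block diagonal, with each block of norm at most $b$. Hence

$$\rho_{\ell n}(K)\le b\,d_n(K)\qquad\text{for one task}.\tag{2}$$

Separate bases for $J$ tasks therefore need at most $J\ell n$ functions in total.

### 3.3 Theoretical Analysis

For fixed $J$, define

$$\sigma_i=0\quad(i<0),\qquad \sigma_i=1+\sigma_{i-1}+\dots+\sigma_{i-J}\quad(i\ge0),\qquad k^*(J,\ell)=\sigma_{J(\ell-1)}.$$

Subtracting consecutive terms gives

$$\sigma_i-\sigma_{i-1}=\sigma_{i-1}-\sigma_{i-J-1}\qquad(i\ge1).\tag{3}$$

Thus $\sigma_i$ increases strictly for $i\ge0$, and $\sigma_i\le2^i$, with equality for $0\le i\le J$. The number $\sigma_i$ counts the distinct subsequences, including the empty one, of the length-$i$ cyclic word $12\cdots J12\cdots$ (Flaxman et al., 2004). Our proofs use only the recurrence.

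**Theorem 3.1 (Exact size of a robust shared basis).** *Let $J,n\ge1$, $\ell\ge2$, and $k^*=k^*(J,\ell)$.*

*(a) Let $L_1,\dots,L_J$ have $\ell$ scales of width $b$. Every subspace $V_0$ of dimension at most $n$ lies in a subspace $V$ of dimension at most $k^*n$ such that*

$$|u-P_V^{L_j}u|\le \ell\,4^{J(\ell-1)}\,b\,\operatorname{dist}(u,V_0)\qquad\text{for all }u\in H\text{ and all }j.$$

*In particular, $\rho_{k^*n}(K)\le\ell\,4^{J(\ell-1)}b\,d_n(K)$ for every $K$.*

*(b) For every $C\ge1$, there are $J$ tasks, each with $\ell$ distinct singular values, and a compact set $K$ such that*

$$\rho_{k^*n-1}(K)\ge C\,d_n(K)>0.$$

The proof is in Appendices A.1–A.4. The space in (a) is built from $V_0$ and the operators alone, so the enlargement needs no solution data.

For arbitrary spectra, let $\Lambda_n(J,k,\kappa)$ be the supremum of $\rho_{kn}(K)/d_n(K)$ over all spaces $H$, all $J$ tasks of condition number at most $\kappa$, and all compact $K$ with $d_n(K)>0$. By (2), $\Lambda_n(1,k,\kappa)\le\kappa^{1/k}$.

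**Theorem 3.2 (Oversampling and conditioning).** *Let $J,k\ge2$ and $n\ge1$ be integers, let $\kappa\ge1$, and put $\vartheta=\min\{1,J/\log_2k\}$. Then*

$$\tfrac1{12}\,\kappa^{\vartheta/11}\le\Lambda_n(J,k,\kappa)\le k^3\kappa^{\vartheta}.\tag{4}$$

*Moreover, if $s\ge2$ is an integer and $k<2^{\lfloor J/s\rfloor}$, then*

$$\Lambda_n(J,k,\kappa)\ge\tfrac18\,\kappa^{1-1/(2s-1)}.\tag{5}$$

The proof is in Appendix A.5. By (2), one task reaches a bounded loss with $k=O(\log\kappa)$. By (4), two tasks already need $k$ to be a positive power of $\kappa$. By (5), improving Céa's bound to any fixed power $\kappa^\gamma$ with $\gamma<1$ requires $k$ to be exponential in $J$.

## 4 EXAMPLES

### 4.1 Basis Sizes

Table 1 shows how quickly the shared cost exceeds the total cost of separate bases.

Table 1: The exact shared factor $k^*(J,\ell)$. Parentheses give the total factor $J\ell$ that suffices for separate bases.

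| Tasks | $\ell=2$ | $\ell=3$ | $\ell=4$ |
|---|---|---|---|
| $J=1$ | 2 (2) | 3 (3) | 4 (4) |
| $J=2$ | 4 (4) | 12 (6) | 33 (8) |
| $J=3$ | 8 (6) | 52 (9) | 326 (12) |
| $J=4$ | 16 (8) | 224 (12) | 3096 (16) |

### 4.2 Diffusion–Reaction Equations

Consider $-(au')'+u=f$ on $(0,1)$, with $u(0)=0$ and zero flux at $1$. On a uniform grid, take $H=\mathbb R^N$ with $|u|^2=N^{-1}\sum_iu_i^2$. The three-point discretization $L$ is given by

$$\langle Lu,v\rangle=\langle u,v\rangle+N\sum_{i=1}^Na_i(u_i-u_{i-1})(v_i-v_{i-1}),\qquad u_0=v_0=0.\tag{6}$$

**Theorem 4.1 (Exponential separation for diffusion).** *Let $J,C\ge1$ be integers, put $Q=128C^2$, and let $N$ be any multiple of $2Q^J$. There are $J$ operators of the form (6), with conductivities in $\{0,Q^{J+1}\}$, and a compact set $K$ such that*

$$\rho_{2^J-1}(K)\ge C\,d_1(K)>0.$$

*For $N=2Q^J$, each task alone reaches error at most $2d_1(K)$ with $\lceil(3J+2)\log_2Q\rceil$ functions.*

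The proof is in Appendix B. Each new medium has insulating barriers slightly to the right of all earlier barriers. A stable basis must resolve both the old and the new positions, so the required size doubles. The zero conductivities may be replaced by small positive ones, with $C/2$ in place of $C$, because $P_V^L$ is jointly continuous in $L$ and $V$ and Grassmannians are compact.

### 4.3 Discussions

In Theorem 4.1, the union of the separate bases has $O(J^2\log 2C)$ functions. For large $J$, residual minimization over this union fails for some task, although the union contains a good basis for every task. The cost arises because each task may use all the features. A task-specific mask that selects the basis in (2) removes it.

The same projection appears in SymOnet's local adapter analysis (its Proposition A.7). For a linear PDE on one time window, the limit of linearized gradient descent corrects the pre-trained prediction $u_0$ by $P_V^L(u-u_0)$. Here $V$ is the tangent space of the adapters. For a fixed batch of inputs, this space does not depend on the equation.

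## 5 CONCLUSION

A shared basis that represents a family of solutions can be exponentially smaller than any shared basis on which residual minimization recovers them. We computed the exact worst-case cost for multiscale tasks, and the order of the condition-number exponent for general tasks.

The results concern linear tasks, a linear readout, and exact minimizers. They give no lower bound for SymOnet's full nonlinear decoder. The hard sets have widths that stop decreasing after index $n$, and sets with rapidly decreasing widths can be cheaper. We have not determined the sharp constant in the exponent of (4), or whether its prefactor $k^3$ can be removed.

## A DETAILED THEORETICAL ANALYSIS AND PROOFS

Orthogonality, adjoints, and operator norms refer to $|\cdot|$ unless stated otherwise.

### A.1 A Common Complementary Flag

The upper bound needs nested complements to the spectral subspaces of all tasks at once. Noethen (2019) studies quantitative common complements for subspaces of equal codimension. We use successively smaller perturbations, as in the proof of Baire's theorem.

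**Lemma A.1 (Common flag).** *Let $E_1,\dots,E_M$ be nonzero proper subspaces of $H$, of nondecreasing dimension. There are subspaces $G_1\supseteq\dots\supseteq G_M$ such that $H=E_i\oplus G_i$ and*

$$\max\{|e|,|w|\}\le2^{M-1}|e+w|\qquad(e\in E_i,\ w\in G_i).\tag{7}$$

*Proof.* Suppose first that $\dim G=\dim E^\perp$ and $0<\omega\le\pi/2$. The singular value decomposition gives orthonormal bases $(w_a)$ of $G$ and $(f_a)$ of $E^\perp$ with $\langle w_a,f_{a'}\rangle=\delta_{aa'}\cos\theta_a$ and $\theta_a\in[0,\pi/2]$. The spaces $\operatorname{span}\{w_a,f_a\}$ are mutually orthogonal. In each of them, rotate $w_a$ toward $f_a$ through the angle $\min\{\theta_a,\omega\}$, and fix their common orthogonal complement.

The resulting orthogonal map $U$ moves every vector through an angle at most $\omega$. The projection of $Uw_a$ onto $E^\perp$ is a multiple of $f_a$ of length at least $\sin\omega$. Hence every nonzero vector of $UG$ makes an angle at least $\omega$ with $E$.

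Now start with any nested spaces $G_i$ of dimensions $\dim E_i^\perp$. For $i=1,\dots,M$, construct this rotation for $(E_i,G_i)$ with $\omega_i=\pi2^{-i}$, and apply it to the whole flag. At the end, the smallest angle between $E_i$ and $G_i$ is at least

$$\omega_i-\sum_{l=i+1}^M\omega_l=\pi2^{-M}.$$

Since $\sin(\pi2^{-M})\ge2^{1-M}$, inequality (7) follows. The dimensions then give $H=E_i\oplus G_i$. □

### A.2 Proof of Theorem 3.1(a)

*Proof.* For a task with $r\le\ell$ nonempty groups, its *cuts* are the spectral subspaces of $L^*L$ belonging to the lowest $a$ groups, for $1\le a<r$. List the cuts of all tasks as $E_1,\dots,E_M$ in order of nondecreasing dimension, keeping repetitions. Then $M\le J(\ell-1)$. If $M=0$, take $V=V_0$ and use (1).

Otherwise, take $G_i$ from Lemma A.1. Let $R_i=P_{G_i}^{L}$, where $L$ is the task that owns cut $i$. Define

$$V_i=V_{i-1}+R_iV_{i-1},\qquad V=V_M.$$

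**Dimension.** Put $W_i=(I-R_i)V_{i-1}$, so that $V_i=V_0+W_1+\dots+W_i$. Suppose cuts $p<i$ belong to the same task. Then $R_p$ and $R_i$ are orthogonal projections for the same inner product, and $G_i\subseteq G_p$. Thus $R_i(I-R_p)=0$. It follows that $I-R_i$ fixes $W_p\subseteq V_{i-1}$ pointwise, so $W_p\subseteq W_i$.

Only the latest $W_p$ of each task is therefore needed to span $V_i$ with $V_0$. These are at most $J$ spaces with distinct indices $p\le i$, and $\dim W_p\le\dim V_{p-1}$. Induction and monotonicity of $\sigma$ give

$$\dim V_i\le n(1+\sigma_{i-1}+\dots+\sigma_{i-J})=n\sigma_i.$$

In particular, $\dim V\le k^*n$.

**Invariance.** For each $i$,

$$V=V_{i-1}+\sum_{l\ge i}R_lV_{l-1}.$$

The map $R_i$ sends $V_{i-1}$ into $V$. It fixes the remaining summands, because they lie in $G_i$. Hence $R_iV\subseteq V$.

**Stability.** Fix a task $L$, and write $P=P_V^L$ and $B=2^{M-1}$. Denote its cuts and their complements by $E^{(a)}$ and $G^{(a)}$. Add the endpoints $E^{(0)}=G^{(r)}=\{0\}$ and $E^{(r)}=G^{(0)}=H$, for which (7) is trivial. Let $\alpha_a$ and $\beta_a\le b\alpha_a$ be the extreme singular values of group $a$. The operators

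$$D_a=P^L_{G^{(a-1)}}-P^L_{G^{(a)}},\qquad a=1,\dots,r,$$

are orthogonal projections for $\langle L\cdot,L\cdot\rangle$, and they sum to $I$. They leave $V$ invariant, so they commute with $P$.

Given $u$, put $v_a=PD_au=D_aPu\in G^{(a-1)}$. By (7),

$$|Lv_a|\ge\alpha_a\operatorname{dist}(v_a,E^{(a-1)})\ge\alpha_a|v_a|/B.$$

Write $u=e+w$ with $e\in E^{(a)}$ and $w\in G^{(a)}$. Since $D_aw=0$, a second use of (7) gives

$$|Lv_a|=|LPD_ae|\le|Le|\le\beta_aB|u|.$$

Thus $|v_a|\le bB^2|u|$. Summing over $a$ yields $\|I-P\|\le1+\ell bB^2\le\ell4^Mb$. The claim follows from (1) and $V_0\subseteq V$. □

### A.3 Propagation of Stability Constraints

For subspaces $E$ and $V$, define

$$\operatorname{gap}(E,V)=\sup\{\operatorname{dist}(e,V):e\in E,\ |e|\le1\}.$$

If this is less than $1$, orthogonal projection onto $V$ is injective on $E$, so $\dim V\ge\dim E$.

For $g\ge1$, call $E$ a *$g$-low space* of $L$ if it is invariant under $L^*L$ and, for some $\theta>0$,

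$$|Lv|\le\theta|v|\ \text{ on }E,\qquad |Lv|\ge g\theta|v|\ \text{ on }E^\perp.$$

Any $c$ nested subspaces are $g$-low spaces of one task of condition number at most $g^c$: let $L$ act as $1,g,\dots,g^c$ on the successive orthogonal layers of $H$.

The next lemma shows that a stable space which is moderately close to a low space must be extremely close to it.

**Lemma A.2 (Capture of a low space).** *Let $E$ be a $g$-low space of $L$. If $\|I-P_V^L\|\le C$ and $\operatorname{gap}(E,V)\le1/(2C)$, then $\operatorname{gap}(E,V)\le2C/g^2$.*

*Proof.* Rescale $L$ so that $\theta=1$. Put $T=L^*L$, $P=P_V^L$, and $Z=I-P$. Let $\Pi$ be the orthogonal projection onto $E^\perp$. Self-adjointness in the residual inner product means that $TZ=Z^*T$. For $e\in E$, this gives

$$g^2|\Pi Ze|\le|TZe|=|Z^*Te|\le C|e|.$$

By (1), we also have $|Ze|\le|e|/2$. Therefore the map

$$e\mapsto(I-\Pi)Pe=e-(I-\Pi)Ze$$

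is invertible on $E$, with inverse of norm at most $2$. Given a unit vector $x\in E$, choose $e\in E$ with $(I-\Pi)Pe=x$ and $|e|\le2$. Then $Pe\in V$ and

$$|Pe-x|=|\Pi Pe|=|\Pi Ze|\le2C/g^2.\qquad\square$$

Call a sequence of subspaces $E_0,\dots,E_{M+1}$ a *$(\delta,A)$-chain* if, for every $i\ge1$ and every unit vector $e\in E_i$, there are vectors $e_l\in E_l$, $l<i$, with

$$\Big|e-\sum_{l<i}e_l\Big|\le\delta,\qquad\sum_{l<i}|e_l|\le A.$$

**Lemma A.3 (Lower bound from a chain).** *Suppose that in such a chain each of $E_1,\dots,E_M$ is a $g$-low space of some task. Let $n=\dim E_0\le m<\dim E_{M+1}$, and let*

$$K=\{u\in E_0:|u|\le1\}\cup\{u\in H:|u|\le g^{-2}\}.$$

*Then $d_n(K)=g^{-2}$ and*

$$\rho_m(K)\ge\tfrac14\min\{1/\delta,\ g/\sqrt A\}\;d_n(K).$$

*Proof.* The space $E_0$ gives $d_n\le g^{-2}$. The small ball gives the reverse inequality, since $n<\dim H$.

Put $C=\frac14\min\{1/\delta,g/\sqrt A\}$. Suppose a space $V$ of dimension at most $m$ has error at most $Cg^{-2}$ on $K$ for every task. The small ball shows that $\|I-P_V^{L_j}\|\le C$ for all $j$. Since $V\ne H$, this forces $C\ge1$. The ball of $E_0$ shows that $\operatorname{gap}(E_0,V)\le\tau:=2C/g^2$.

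If $\operatorname{gap}(E_l,V)\le\tau$ for all $l<i$, then

$$\operatorname{gap}(E_i,V)\le\delta+A\tau\le\frac1{4C}+\frac1{8C}<\frac1{2C}.$$

For $i\le M$, Lemma A.2 improves this bound to $\tau$, so the induction continues. For $i=M+1$, the gap is less than $1$. Hence $\dim V\ge\dim E_{M+1}>m$, a contradiction. □

### A.4 Proof of Theorem 3.1(b)

*Proof.* Put $M=J(\ell-1)$ and $\delta=1/(4C)$. Choose spaces $S_0\subset\dots\subset S_M=H$ with $\dim S_i=n\sigma_i$, and set $E_0=S_0$. For $1\le i\le M$, we construct $E_i\subseteq S_i$ of dimension $n\sigma_{i-1}$.

Let $E_i^-=E_{i-J}$ if $i>J$, and $E_i^-=\{0\}$ otherwise. In both cases, $E_i^-\subseteq S_{i-1}$ has dimension $n\sigma_{i-J-1}$. Write $\ominus$ for the relative orthogonal complement. By (3), there is a surjective isometry

$$U_i:S_{i-1}\ominus E_i^-\longrightarrow S_i\ominus S_{i-1}.$$

Define

$$E_i=E_i^-\oplus(I+\delta U_i)(S_{i-1}\ominus E_i^-).$$

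This space has the stated dimension. It also satisfies $\operatorname{gap}(E_i,S_{i-1})\le\delta$ and $S_{i-1}+E_i=S_i$. By induction, $S_i=E_0+\dots+E_i$.

Set $E_{M+1}=H$. Each summation map $E_0\times\dots\times E_i\to S_i$ has a bounded right inverse. The sequence is therefore a $(\delta,A)$-chain for some finite $A\ge1$.

Choose $g=4C\sqrt A$. For each $1\le j\le J$, the spaces

$$E_j\subset E_{j+J}\subset\dots\subset E_{j+(\ell-2)J}$$

are nonzero, proper, and strictly nested. They are thus $g$-low spaces of a task with $\ell$ distinct singular values. Apply Lemma A.3 with $m=\dim H-1=k^*n-1$. □

### A.5 Proof of Theorem 3.2

*Proof.* **Upper bound in (4).** Let $c=\lfloor\log_2(k)/J\rfloor$. If $c=0$, then $\vartheta=1$ and Céa's bound suffices. Otherwise, apply Theorem 3.1(a) with $\ell=c+1$ and $b=\kappa^{1/\ell}$. We have $k^*\le2^{Jc}\le k$, $\ell4^{Jc}\le k^3$, and $1/\ell\le\vartheta$.

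**Lower bound in (4).** The constant $A$ in Appendix A.4 can grow with the length of the chain. We now build a chain for which it does not. Let $\varphi=(1+\sqrt5)/2$, and put

$$h=\lfloor J/2\rfloor,\quad c=\lfloor\log_\varphi(k)/h\rfloor+1,\quad p=hc,\quad g=\kappa^{1/c},\quad\delta=g^{-1/2}.$$

Since $h\ge J/3$ and $\log_\varphi k\le\frac32\log_2k$, we have $2c\le2+9\log_2(k)/J\le11/\vartheta$. It is therefore enough to prove $\Lambda_n\ge\sqrt g/12$. A ball of large dimension gives $\Lambda_n\ge1$, so we may assume $\delta\le1/3$.

Take an orthogonal sum $H=H_0\oplus\dots\oplus H_{p+1}$ with $H_{-1}=\{0\}$, $\dim H_0=n$, and $\dim H_{i+1}=\dim H_i+\dim H_{i-1}$. Choose isometric embeddings $U_1$ and $U_2$, raising the layer index by one and two respectively, so that

$$H_{i+1}=U_1H_i\oplus U_2H_{i-1}\qquad(0\le i\le p)$$

is an orthogonal decomposition. Put $F_i=H_0\oplus\dots\oplus H_i$. On $F_{p-1}$, define $X=\delta U_1+\delta^2U_2$, and set $F_i'=(I+X)F_i$ for $i<p$. We claim that

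$$F_0,\ F_0',\ F_1,\ F_1',\ \dots,\ F_{p-1}',\ F_p$$

is a $(3\delta,9\delta^{-2})$-chain.

First, $\|X\|\le4\delta/3\le4/9$. If $e=(I+X)x\in F_i'$ is a unit vector, then $|x|\le9/5$ and $|e-x|\le3\delta$, with $x\in F_i$.

Next, write a unit vector of $F_{i+1}$ as the orthogonal sum $e=f+U_1x+U_2y$, with $f\in F_i$, $x\in H_i$, and $y\in H_{i-1}$. The vector $z=\delta^{-1}x+\delta^{-2}y$ lies in $F_i$ and has norm at most $\delta^{-2}$. Expanding $Xz$ gives

$$e+\delta U_2x=(I+X)z+\big(f-z-\delta^{-1}U_1y\big).$$

The two terms on the right lie in $F_i'$ and $F_i$, with norms at most $2\delta^{-2}$ and $3\delta^{-2}$. Since $|\delta U_2x|\le\delta$, the claim follows.

Split each of the nested families $F_0',\dots,F_{p-1}'$ and $F_1,\dots,F_p$ into $h$ runs of $c$ spaces. Each run consists of $g$-low spaces of one task of condition number at most $g^c=\kappa$. This uses $2h\le J$ tasks, and we repeat one if $J$ is odd.

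The dimensions satisfy $\dim F_0=n$, $\dim F_1=2n$, and $\dim F_{i+1}=\dim F_i+\dim F_{i-1}+n$. Hence $\dim F_p\ge n\varphi^p>kn$. Lemma A.3 gives

$$\Lambda_n\ge\tfrac14\min\{1/(3\delta),\ g\delta/3\}=\sqrt g/12.$$

**Lower bound (5).** Put $p=\lfloor J/s\rfloor$ and $q=\kappa^{2/(2s-1)}$. Choose $F_0\subset\dots\subset F_p=H$ with $\dim F_i=2^in$, and surjective isometries $U_i:F_{i-1}\to F_i\ominus F_{i-1}$. Start with $F_0$, and for $i=1,\dots,p$ append the $s$ spaces

$$(I+q^{1-s}U_i)F_{i-1},\quad\dots,\quad(I+q^{-1}U_i)F_{i-1},\quad F_i,$$

where the exponent of $q$ increases by one at each step.

This is a $(q^{1-s},4q)$-chain. A unit vector of the first space in a block is within $q^{1-s}$ of the unit ball of $F_{i-1}$. For the other spaces, use the identities

$$(I+qtU_i)x=q(I+tU_i)x-(q-1)x,$$

$$x+U_iy=(x-qy)+q(I+q^{-1}U_i)y,$$

where $x,y\in F_{i-1}$. When the left side is a unit vector, the norms on the right sum to at most $2q$ and $4q$, respectively.

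Give each intermediate space its own task, acting as $1$ on that space and as $\kappa$ on its orthogonal complement. This uses fewer than $J$ tasks, which we pad by repetition. Since $\dim F_p>kn$, Lemma A.3 yields

$$\Lambda_n\ge\tfrac14\min\{q^{s-1},\ \kappa/(2\sqrt q)\}=\tfrac18q^{s-1}=\tfrac18\kappa^{1-1/(2s-1)}.\qquad\square$$

## B DETAILS OF THE DIFFUSION–REACTION EXAMPLE

*Proof of Theorem 4.1.* Identify $u\in H$ with the step function equal to $u_i$ on $((i-1)/N,i/N]$, and place $a_i$ at the point $(i-1)/N$. For a set $\Gamma\subset(0,1)$ of grid points, put

$$E(\Gamma)=\operatorname{span}\{\mathbf 1_{(x,1]}:x\in\Gamma\}.$$

Let $L_\Gamma$ be the operator (6) with conductivity $0$ on $\Gamma$ and $g=Q^{J+1}$ elsewhere.

**Low spaces.** The operator $L_\Gamma$ is symmetric and equals the identity on $E(\Gamma)$. Subtracting the jumps of $u$ at $\Gamma$ and applying Cauchy–Schwarz gives

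$$\operatorname{dist}(u,E(\Gamma))^2\le\Big(\sum_{a_i\ne0}|u_i-u_{i-1}|\Big)^2\le N\sum_{a_i\ne0}(u_i-u_{i-1})^2.$$

Thus $L_\Gamma\ge1+g$ on $E(\Gamma)^\perp$, and $E(\Gamma)$ is a $g$-low space.

**Barriers.** Put $\eta_j=Q^{-j}/2$ and $\Gamma_0=\Omega_0=\{1/2\}$. For $1\le j\le J$, define

$$\Gamma_j=\Omega_{j-1}+\eta_j,\qquad\Omega_j=\Omega_{j-1}\cup\Gamma_j,\qquad L_j=L_{\Gamma_j}.$$

All these points lie on the grid. By induction, $\Omega_j\subset[1/2,1)$ has $2^j$ points, $\Omega_j\cup\{1\}$ is $\eta_j$-separated, and $\Gamma_j\cup\{1\}$ is $(\eta_{j-1}/2)$-separated.

Suppose $\Gamma\cup\{1\}$ is $\eta$-separated and $e=\sum_{x\in\Gamma}c_x\mathbf 1_{(x,1]}$. Each $c_x$ is a difference of two consecutive step values, and each nonzero step has length at least $\eta$. Hence

$$\sum_xc_x^2\le4|e|^2/\eta.\tag{8}$$

**Chain.** Let $e\in E(\Gamma_j)$ be a unit vector, with $j\ge1$. Move each of its jumps left by $\eta_j$ to obtain $e'\in E(\Omega_{j-1})$. By (8),

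$$|e-e'|^2=\eta_j\sum_xc_x^2\le8/Q=(4C)^{-2}.$$

The function $e'$ is a sum of multiples of indicators, each lying in some $E(\Gamma_l)$ with $l<j$. Their norms sum to at most

$$\sum_x|c_x|\le2^{J/2}(4/\eta_J)^{1/2}\le4Q^J.$$

By (8), the same bound holds for the exact expansion of a unit vector of $E(\Omega_J)$. Therefore

$$E(\Gamma_0),\ \dots,\ E(\Gamma_J),\ E(\Omega_J)$$

is a $(1/(4C),4Q^J)$-chain. Its first space has dimension $1$ and its last has dimension $2^J$. Since $g\ge4C\sqrt{4Q^J}$, Lemma A.3 gives $\rho_{2^J-1}(K)\ge Cd_1(K)>0$.

**Separate bases.** For $N=2Q^J$, each condition number is at most $1+4gN^2\le Q^{3J+2}$. Each task therefore has $\lceil(3J+2)\log_2Q\rceil$ scales of width $2$, and (2) gives the last assertion. □
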